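# Learning by Transference with ReLU Requires Exponentially Growing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning by transference trains a graph neural network (GNN) by gradient descent on larger and larger graphs sampled from a graphon. Its convergence theory assumes a smooth activation, and asks only that the graphs become large enough. We show that with the ReLU they must also grow fast enough. We construct a two-layer GNN and a Lipschitz graphon for which every subexponential growth schedule fails. With high probability, and from an open set of initializations, training converges to a point where the graphon loss has a nonzero gradient. Conversely, if the step sizes carry an arbitrarily small random jitter, exponential growth excludes nonstationary limits for every ReLU architecture and every graphon. The lower bound also holds with jitter, so the exponential order is tight for that algorithm. Finally, adding noise to the weights allows slow growth, and the critical noise level on $n$ nodes is $n^{-1/2}$.

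## 1. Introduction

The weights of a GNN do not depend on the size of the graph. On graphs sampled from a graphon, the output of a GNN approaches that of a graphon neural network (WNN) with the same weights [3, 4, 5]. This requires only a Lipschitz activation, so it covers the ReLU.

Cerviño, Ruiz and Ribeiro [1, 2] turn this property into a training method, *learning by transference*, which enlarges and resamples the graph after each epoch. They bound the distance between the GNN and WNN gradients in terms of the number of nodes, and conclude that training reaches an approximately stationary point of the graphon loss. Their analysis needs the *derivative* of the activation to be Lipschitz. The ReLU is listed as admissible in [2], but its derivative jumps at the origin.

One might expect this to be a technicality, since randomly initialized gradient methods usually avoid the kinks of a ReLU network. We show that it changes the worst-case cost of the method. Sampling $n$ nodes widens each kink into a region of width about $n^{-1/2}$, which can contain a local minimum that the graphon loss does not have. Gradient descent approaches this minimum exponentially fast, so it stays trapped unless the region also shrinks exponentially fast.

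Let $n_k$ be the graph size at step $k$. We prove three results.

1. If $n_k$ grows subexponentially, training can converge to a nonstationary point, however large the first graph is (Theorem 1).
2. With jittered step sizes, $n_k\ge R^k$ suffices on every graphon, where $R$ depends only on the jitter and the number of weights (Theorem 2).
3. If gradients are evaluated at weights perturbed by noise of size $\delta_k$, then $\delta_k\sqrt{n_k}\to\infty$ suffices, while $\delta_k\sqrt{n_k}\le c$ does not (Theorem 3).

**Related work.** The gradient bounds of [1, 2], and the recent bounds for graph neural ODEs in [6], assume smooth activations. Bolte and Pauwels [7] study the artificial critical points that backpropagation creates through identities such as $t=t^+-(-t)^+$, which our example also uses. For a fixed objective with unbiased sampling, such points are avoided from almost every initialization under suitable hypotheses [7, 8, 9]. On growing graphs, we find that they attract open sets.

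It is known that limits of gradients of approximating functions need not be subgradients [10], and that local minimizers of sample averages can cluster at nonstationary points [11]. Those results concern the approximating functions. We ask whether randomly initialized training follows such points, and how fast the approximation must be refined to prevent it. Our upper bound is a quantitative counterpart, for random steps, of the nonsingularity of the gradient descent map [12]. Perturbing the weights is the classical technique of randomized smoothing [13].

## 2. Graph and Graphon Neural Networks

Write $t^+=\max(t,0)$ and $t^-=(-t)^+$, and let $\rho(t)=t^+$ be the ReLU. A graph with $n$ nodes and adjacency matrix $\mathbf A$ has shift operator $\mathbf S=\mathbf A/n$. A GNN with $L$ layers and $K$ filter taps maps a signal $\mathbf X_0=\mathbf x\in\mathbb R^n$ to $\Phi(\mathbf x;\mathcal H,\mathbf S)=\mathbf X_L$ through

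$$\mathbf X_l=\rho\Big(\sum_{j=0}^{K-1}\mathbf S^j\mathbf X_{l-1}\mathbf H_{lj}\Big),\qquad \mathbf H_{lj}\in\mathbb R^{F_{l-1}\times F_l},\quad F_0=F_L=1. \tag{1}$$

The vector $\mathcal H\in\mathbb R^p$ collects all the weights. We write $Q_B=[-B,B]^p$.

### 2.1. Graphon Neural Networks

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. Its shift operator is $TX(v)=\int_0^1\mathbf W(u,v)X(u)\,du$. Replacing $\mathbf S$ by $T$ in (1) defines the WNN $\Phi(X;\mathcal H,\mathbf W)$.

### 2.2. From Graphons to Graphs

To sample a graph $\mathbf G_n$, draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Then join each pair $i<j$ independently with probability $\mathbf W(u_i,u_j)$. Graphon signals $X,Y$ give graph signals $x_i=X(u_i)$ and $y_i=Y(u_i)$.

## 3. Learning by Transference with ReLU

For a training pair $(X,Y)$, the graphon loss and the graph loss are

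$$\mathcal L(\mathcal H)=\int_0^1\ell\big(Y(u),\Phi(X;\mathcal H,\mathbf W)(u)\big)du,\qquad \mathcal L_n(\mathcal H)=\frac1n\sum_{i=1}^n\ell\big(y_i,[\Phi(\mathbf x;\mathcal H,\mathbf S)]_i\big).$$

For a finite dataset, both are averaged over the pairs. We write $\nabla\mathcal L_n$ for the output of backpropagation with $\rho'(0)=0$. It equals the true gradient for almost every $\mathcal H$ [7].

We study the iteration

$$\tilde{\mathcal H}_k=\mathcal H_k+\delta_k\xi_k,\qquad g_k=\nabla\mathcal L_{n_k}(\tilde{\mathcal H}_k),\qquad \mathcal H_{k+1}=\mathcal H_k-\eta_k\,\tau_k\odot g_k. \tag{2}$$

Here $\odot$ is the entrywise product, the *jitter* $\tau_k$ is uniform on $[1-\omega,1]^p$, and the *weight noise* $\xi_k$ is uniform on $[-1,1]^p$. The iteration analyzed in [1] is the case $\omega=0$, $\delta_k=0$. We set $t_k=\sum_{j<k}\eta_j$.

**Definition 1 (Stationarity).** The Clarke subdifferential $\partial\mathcal L(\mathcal H)$ is the convex hull of all limits of gradients of $\mathcal L$ at points tending to $\mathcal H$ [14]. The point $\mathcal H$ is *stationary* if $0\in\partial\mathcal L(\mathcal H)$.

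**Definition 2 (Transference).** Let $e_k=\operatorname{dist}(g_k,\partial\mathcal L(\tilde{\mathcal H}_k))$. The iteration *transfers* if $\mathbb E[e_k\mathbf 1\{\tilde{\mathcal H}_k\in Q_B\}]\to0$ for every $B$.

The following assumptions hold throughout.

**Assumption 1.** The signals are bounded and measurable. The loss $\ell$ and its derivative in the second argument are locally Lipschitz.

**Assumption 2.** The schedules are deterministic and satisfy $\omega\in[0,\frac12]$, $0<\eta_k\le1$, $t_k\to\infty$, $0\le\delta_k\le1$, $\delta_k\to0$, and $2\le n_0\le n_1\le\cdots\to\infty$.

**Assumption 3.** One graph is sampled for each size, and graphs of different sizes may have any joint law. The family of graphs, $\mathcal H_0$, and all the $\tau_k$ and $\xi_k$ are mutually independent.

**Proposition 1.** *If the iteration transfers, then with probability one it does not converge to a nonstationary point.*

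Our main result is that slow growth does lead to such points. As in [1], *normalized Lipschitz* means $1$-Lipschitz in each variable, and a filter is *non-amplifying* if its spectral response has modulus less than one on $[-1,1]$.

**Theorem 1 (Exponential growth is necessary).** *Let $L=K=F_1=2$ and $\ell(y,\hat y)=\frac12(y-\hat y)^2$. There are a normalized Lipschitz graphon, a normalized Lipschitz pair $(X,Y)$, and constants $\mu,\epsilon_0,c,C>0$ with the following property. Let $\delta_k=0$, and suppose that for some $M$,*

$$n_k\le Me^{\mu t_k}\quad\text{for all }k. \tag{3}$$

*There is a nonempty open set $\mathcal O\subset\mathbb R^8$, depending only on $M$, such that with probability at least $1-Ce^{-cn_0}$ over the graphs, the following hold for every $\mathcal H_0\in\mathcal O$ and every realization of the jitter.*

1. *For every $k$, $\operatorname{dist}(0,\partial\mathcal L(\mathcal H_k))\ge\epsilon_0$.*
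2. *$g_k\to0$, and $\mathcal H_k$ converges to a point where $\mathcal L$ is differentiable and $\|\nabla\mathcal L\|\ge\epsilon_0$.*
3. *All filters remain normalized Lipschitz and non-amplifying.*

*If $\sup_k\eta_k\le c/M$, then $\mathcal O$ can be chosen independently of $M$.*

For a constant step size, (3) covers every schedule with $\log n_k=o(k)$. This includes adding a fixed number of nodes per epoch, as in the experiments of [1]. A Gaussian initialization falls in $\mathcal O$ with positive probability. Since there is only one training pair, it makes no difference whether steps use one sample or the full dataset.

The example meets the assumptions of [1] on the graphon, the signals and the filters, and meets the assumption on the loss over the values that occur. Thus the smoothness of the network cannot be dropped from the results of [1].

### 3.1. Example Construction

Let $\beta=1/12$, and define the intervals

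$$I=[0,\beta],\quad U=[2\beta,3\beta],\quad P_+=[4\beta,5\beta],\quad V=[7\beta,8\beta],\quad P_-=[10\beta,11\beta],$$

$$J_+=[4\beta,9\beta],\qquad J_-=[6\beta,11\beta].$$

For an interval $J$, let $\chi_J(u)=(\beta-\operatorname{dist}(u,J))^+$. The graphon is

$$\mathbf W(u,v)=\chi_U(u)\chi_V(v)+\chi_V(u)\chi_U(v)+\chi_{J_+}(u)\chi_{J_+}(v)+\chi_{J_-}(u)\chi_{J_-}(v).$$

Let $\psi(u)=\frac{\beta}{2\pi}\sin(2\pi u/\beta)$. Set $X=\psi$ on $I\cup U$, $X=\pm|\psi|$ on $P_\pm$, and $X=0$ elsewhere. The label is $Y=X\mathbf 1_U$. The functions $\mathbf W$, $X$ and $Y$ are normalized Lipschitz.

Write the network as

$$\mathbf r_1=\rho(h_1\mathbf x+s_1\mathbf{Sx}),\qquad \mathbf r_2=\rho(h_2\mathbf x-s_2\mathbf{Sx}),$$

$$\mathbf z=\sum_{f=1}^2(a_f\mathbf r_f-b_f\mathbf S\mathbf r_f),\qquad \hat{\mathbf y}=\rho(\mathbf z).$$

All eight weights are trained. The minus signs only reflect coordinates and do not affect (2). Define

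$$m=\int_I|\psi|,\qquad q=\int_I(\psi^+)^2,\qquad h_*=\frac{\beta^2m}{16},\qquad a_*=\frac{\beta^3h_*}{16},$$

and the box

$$\mathcal B=\big\{|h_f|\le h_*,\ \ \tfrac{a_*}2\le a_f\le a_*,\ \ \tfrac14\le s_f,b_f\le\tfrac12\ \ (f=1,2)\big\}.$$

Let $\alpha_\pm=a_1h_1^\pm+a_2h_2^\pm$. We show in Appendix A that on $\mathcal B$,

$$\mathcal L(\mathcal H)=q\big(1-a_1h_1-a_2h_2+\alpha_+^2+\alpha_-^2\big). \tag{4}$$

On the graphon, gradient descent therefore increases $h=(h_1,h_2)$ at a speed bounded below and passes through $h=0$. The slope comes from the labels on $U$.

On a sampled graph, the contributions to $\mathbf{Sx}$ on $V$ no longer cancel exactly. The first layer rectifies this error, and the second subtracts it on $U$. As a result, the output on $U$ is switched off whenever $|h_f|\le c/\sqrt n$ for both $f$. Only the nodes of $I$ remain active, and they contract $h$ geometrically toward zero.

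### 3.2. Algorithm Convergence

The positive results below hold for every architecture (1), every graphon and every finite dataset. The constants $C_B$ depend only on $B$, the architecture, the loss and the bounds on the signals.

**Theorem 2 (Exponential growth is sufficient).** *Let $\delta_k=0$ and $\omega>0$, and let $\mathcal H_0$ have a density $f_0\in L^2(\mathbb R^p)$. Then*

$$\mathbb E\big[e_k\mathbf 1\{\mathcal H_k\in Q_B\}\big]\le C_B\|f_0\|_2\,(3/\omega)^{pk}\,n_k^{-1/4}.$$

*In particular, the iteration transfers if $n_k\ge R^k$ for some $R>(3/\omega)^{4p}$.*

The proof bounds one jittered step by an iterated Hardy–Littlewood maximal operator. This limits how fast the law of the iterates can concentrate, however irregular the gradient field is.

For a constant step $\eta$ and any fixed $\omega>0$, Theorems 1 and 2 show that the growth needed in the worst case is $n_k=e^{\Theta(k)}$. Without jitter, we obtain a weaker upper bound.

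**Proposition 2.** *Let $\omega=0$ and $\delta_k=0$, and let $\mathcal H_0$ have a bounded density. For each $B$ there is $\eta_B>0$ such that, if $\eta_k\le\eta_B$ and $n_{k+1}\ge n_k^{4pL+1}$ for all $k$, then $\mathbb E[e_k\mathbf 1\{\mathcal H_0,\dots,\mathcal H_k\in Q_B\}]\to0$.*

Weight noise removes the need for fast growth, provided it exceeds the sampling error.

**Theorem 3 (Critical weight noise).**

1. *If $\delta_k>0$, then for any initialization,*
$$\mathbb E\big[e_k^2\,\mathbf 1\{\tilde{\mathcal H}_k\in Q_B\}\big]\le \frac{C_B}{\delta_k\sqrt{n_k}}.$$
*Hence the iteration transfers whenever $\delta_k\sqrt{n_k}\to\infty$.*

2. *In the example of Theorem 1, suppose that $\delta_k\sqrt{n_k}\le c$ and $n_{k+1}\le e^{\mu\eta_k}n_k$ for all $k$, and that $\sum_k\eta_k/n_k\le1$. Then, with probability at least $1-Ce^{-cn_0}$, the three conclusions of Theorem 1 hold on a nonempty open set of initializations that depends only on $n_0$.*

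For instance, take a constant step and $n_k=(k_0+k)^2$ with $k_0$ large. With $\delta_k=cn_k^{-\gamma}$, the iteration transfers on every problem if $0<\gamma<\frac12$, and fails on our example if $\gamma\ge\frac12$.

## 4. Conclusion

With the ReLU, learning by transference can converge to a nonstationary point unless the graphs grow exponentially. Exponential growth suffices with jittered steps, and any unbounded growth suffices with vanishing weight noise of order larger than $n^{-1/2}$.

These are worst-case results, and the constants in the example are very small. We have not determined the best base of the exponential. Without jitter, a gap remains between the exponential lower bound and the doubly exponential schedule of Proposition 2.

## References

[1] J. Cerviño, L. Ruiz, A. Ribeiro, "Training graph neural networks on growing stochastic graphs," arXiv:2210.15567.

[2] J. Cerviño, L. Ruiz, A. Ribeiro, "Learning by transference: Training graph neural networks on growing graphs," arXiv:2106.03693.

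[3] L. Ruiz, L. Chamon, A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," NeurIPS, 2020.

[4] N. Keriven, A. Bietti, S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," NeurIPS, 2020.

[5] S. Maskey, R. Levie, Y. Lee, G. Kutyniok, "Generalization analysis of message passing neural networks on large random graphs," arXiv:2202.00645.

[6] M. Yan, Z. Wang, S. Tang, "Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence," arXiv:2606.26662.

[7] J. Bolte, E. Pauwels, "A mathematical model for automatic differentiation in machine learning," NeurIPS, 2020.

[8] P. Bianchi, W. Hachem, S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," arXiv:2005.08513.

[9] J. Bolte, T. Le, E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," arXiv:2202.13744.

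[10] S. Schechtman, "The gradient's limit of a definable family of functions admits a variational stratification," arXiv:2402.08272.

[11] L. Tian, J. O. Royset, "Failure of uniform laws of large numbers for subdifferentials and beyond," arXiv:2511.16568.

[12] A. Crăciun, D. Ghoshdastidar, "Non-singularity of the gradient descent map for neural networks with piecewise analytic activations," arXiv:2510.24466.

[13] Y. Ermoliev, V. Norkin, R. Wets, "The minimization of semicontinuous functions: Mollifier subgradients," SIAM J. Control Optim. 33, 1995.

[14] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[15] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[16] G. H. Hardy, J. E. Littlewood, "A maximal theorem with function-theoretic applications," Acta Math. 54, 1930.

[17] M. Anthony, P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

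## Appendix A. Proof of Theorem 1

The constants $c,C>0$ may change from line to line. Write $i\in J$ when $u_i\in J$. Let $P=P_+\cup P_-$ and $V'=(6\beta,9\beta)=\{\chi_V>0\}$. By construction,

$$\mathbf W(u,\cdot)=0\ \ (u\in I),\qquad \mathbf W(u,\cdot)=\beta\chi_V\ \ (u\in U),\qquad \mathbf W(u,\cdot)=\beta\chi_{J_\pm}\ \ (u\in P_\pm).$$

Almost surely, then, the nodes of $I$ are isolated and all neighbors of $U$ lie in $V'$, where $X=0$. Since $\int_UX=0$,

$$TX=\beta m(\chi_{J_+}-\chi_{J_-}),\qquad T\mathbf 1_P=\beta^2(\chi_{J_+}+\chi_{J_-}). \tag{5}$$

In particular, $TX=0$ on $I\cup U\cup V'$, $TX=\pm\beta^2m$ on $P_\pm$, and $T\mathbf 1_P\ge\beta^3$ on $P\cup V'$. Set

$$\mu=\frac{qa_*^2}{16},\qquad \epsilon_0=\frac{qa_*}4,\qquad \theta_*=\frac{\mu a_*}{48}.$$

We use the bounds $|X|\le\frac12$, $a_*\le\frac18$, $\mu\le\frac12$ and $\theta_*<h_*<\frac12$ without comment.

**Lemma 1.** *There is $\kappa\in(0,\theta_*]$ such that, with probability at least $1-Ce^{-cn}$, the graph $\mathbf G_n$ satisfies:*

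- **(G1)** $\pm[\mathbf{Sx}]_i\ge\beta^2m/2$ for all $i\in P_\pm$.
- **(G2)** $d_i:=[\mathbf S\mathbf 1_P]_i\ge\beta^3/2$ for all $i\in P\cup V'$.
- **(G3)** $q_\pm:=\frac1n\sum_{i\in I}(x_i^\pm)^2\ge q/2$.
- **(G4)** $[\mathbf S|\mathbf{Sx}|]_i\ge16\kappa/\sqrt n$ for all $i\in U$, where the absolute value is entrywise.

We call such a graph *good*.

*Proof.* We may assume that $n$ is large. Given $u_i$, the pairs $(u_j,A_{ij})$ with $j\ne i$ are i.i.d. Hoeffding's inequality, (5) and a union bound give (G1)–(G3) with the stated probability. They also show that every node of $U$ has at least $\beta^3n/2$ neighbors in $V$, and that $\sum_{l\in P_+}x_l^2\ge qn$.

The last two events are determined by the positions and by the edges that do not join $V$ to $P_+$. Condition on these variables, and assume that both events hold. For $j\in V$, the variable $n[\mathbf{Sx}]_j$ is a constant plus $\sum_{l\in P_+}A_{jl}x_l$, where the $A_{jl}$ are independent Bernoulli variables with mean $\beta^2$. These sums are independent over $j\in V$, and have variance $\sigma^2\ge\beta^2(1-\beta^2)qn$.

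By the Berry–Esseen theorem, each sum falls in any given interval of length $\sigma$ with probability at most $(2\pi)^{-1/2}+C/\sigma\le\frac12$. Thus $|[\mathbf{Sx}]_j|\ge\sigma/(2n)$ with probability at least $\frac12$. For fixed $i\in U$, this holds for at least a quarter of its neighbors in $V$, except with probability $e^{-cn}$. In that case

$$[\mathbf S|\mathbf{Sx}|]_i\ge\frac{\beta^3\sigma}{16n}\ge \frac{c}{\sqrt n}.$$

A union bound over $i$ gives (G4). ∎

**Lemma 2.** *Let $\mathcal H\in\mathcal B$. Then (4) holds. On a good graph, $z_i\le0$ for $i\notin I\cup U$, and*

$$z_i=\alpha_+x_i^++\alpha_-x_i^--\nu_i\qquad(i\in I\cup U), \tag{6}$$

*where $\nu_i=b_1s_1[\mathbf S(\mathbf{Sx})^+]_i+b_2s_2[\mathbf S(\mathbf{Sx})^-]_i$. Moreover, $\nu_i=0$ on $I$ and $\nu_i\ge\kappa/\sqrt n$ on $U$.*

*Proof.* Let $i\notin I\cup U$. We first check that

$$|x_i|+|[\mathbf{Sx}]_i|\le2\beta^{-3}d_i.$$

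For $i\in P\cup V'$, this follows from (G2), because the left side is at most $1$. Otherwise $x_i=0$ and $i$ has no neighbor in $I\cup U$, so the left side is at most $d_i$.

By (G1), $\mathbf r_1\ge\beta^2m/8-h_*=h_*$ on $P_+$, and likewise $\mathbf r_2\ge h_*$ on $P_-$. Therefore

$$z_i\le4a_*\beta^{-3}d_i-\tfrac14h_*d_i=0.$$

On $I\cup U$ we have $\mathbf{Sx}=0$, so $\mathbf r_f=\rho(h_f\mathbf x)$. On $V'$ we have $\mathbf x=0$, so $\mathbf r_1=s_1(\mathbf{Sx})^+$ and $\mathbf r_2=s_2(\mathbf{Sx})^-$. This gives (6), and (G4) gives the lower bound on $\nu_i$.

By (5), the graphon satisfies (G1) and (G2) with $T$ in place of $\mathbf S$. The same argument shows that the WNN output vanishes outside $I\cup U$. Since $TX=0$ on $V'$, the output on $I\cup U$ is $\alpha_+X^++\alpha_-X^-$. Hence

$$\mathcal L=\tfrac q2(\alpha_+^2+\alpha_-^2)+\tfrac q2\big((1-\alpha_+)^2+(1+\alpha_-)^2\big).$$

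This is (4), because $\alpha_+-\alpha_-=a_1h_1+a_2h_2$. ∎

**Lemma 3.** *Take a good graph, and put $w=\kappa/\sqrt n$. Let $\mathcal H\in\mathcal B$ satisfy $h_1,h_2\le w$, and put $\theta=\max_f|h_f|$. Consider the displacement $-\eta\,\tau\odot\nabla\mathcal L_n(\mathcal H)$, where $0<\eta\le1$ and $\tau\in[\frac12,1]^8$.*

*(a) Its $h_f$-entry is $-\operatorname{sign}(h_f)\lambda_f$, where $\mu\eta|h_f|\le\lambda_f\le\eta$. Its other six entries have modulus at most $\eta\theta$.*

*(b) If $\theta\le w$, then $\lambda_f\le\eta\theta/32$, and the other six entries have modulus at most $\eta\theta^2$.*

*Proof.* Only *active* nodes, those with $z_i>0$, contribute their loss terms to backpropagation. They lie in $I\cup U$. If $h_f=0$, the $h_f$-entry vanishes, and we take $\lambda_f=0$. If $\pm h_f>0$, the $h_f$-entry of $\nabla\mathcal L_n$ is $\pm a_fD_\pm$, where

$$D_\pm=\frac1n\sum_{i\text{ active},\ \pm x_i>0}(\hat y_i-y_i)|x_i|.$$

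The nodes of $I$ contribute $q_\pm\alpha_\pm$ to this sum. Since $\alpha_+\le w$, no node of $U$ with $x_i>0$ is active, so $D_+=q_+\alpha_+$. Nodes of $U$ with $x_i<0$ have $y_i<0$, so $D_-\ge q_-\alpha_-$. Also $D_\pm\le1$.

When $\pm h_f>0$ we have $\alpha_\pm\ge a_f|h_f|$. By (G3),

$$\eta\ge\lambda_f\ge\frac\eta2\Big(\frac{a_*}2\Big)^2\frac q2\,|h_f|=\mu\eta|h_f|.$$

At an active node, $\nu_i\le\max(\alpha_+,\alpha_-)\le\theta/4$. The derivative of $z_i$ in $a_f$ is at most $\theta$. Its derivatives in $s_f$ and $b_f$ have modulus at most $4\nu_i\le\theta$. Since $|\hat y_i-y_i|\le1$, part (a) follows.

If $\theta\le w$, only nodes of $I$ are active. Then $\lambda_f\le2a_*^2\eta\theta\le\eta\theta/32$, and $|\hat y_i-y_i|\le\theta$ at every active node. This proves (b). ∎

**Proof of Theorem 1.** By Lemma 1, all graphs of size at least $n_0$ are good with probability at least $1-Ce^{-cn_0}$. We work on this event.

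Let $\mathcal C$ be the open box in which each of the six weights $s_f,a_f,b_f$ lies in the middle third of its range. Each is then at least $a_*/6$ from the ends of that range. Put

$$\theta_k=\max_f|h_{f,k}|,\qquad v_k=\kappa M^{-1/2}e^{-\mu t_k/2}.$$

By (3), $v_k\le\kappa/\sqrt{n_k}$. We estimate the iterates up to and including their first exit from $\mathcal B$, and then show that no exit occurs.

*The trap.* If $\theta_k\le v_k$, Lemma 3 gives

$$\theta_{k+1}\le\max\{1-\mu\eta_k,\tfrac1{32}\}\,\theta_k\le e^{-\mu\eta_k}\theta_k\le v_{k+1}. \tag{7}$$

So $\theta_k\le v_k$ persists once it holds. For general step sizes, take $\mathcal O=(-v_0,v_0)^2\times\mathcal C$.

*Entering the trap from a fixed set.* Suppose that $\bar\eta:=\sup_k\eta_k\le\kappa^2/(2M)=v_0^2/2$. Take instead $\mathcal O=(-\theta_*,0)^2\times\mathcal C$. Let $k_1$ be the first index with $e^{-\mu t_{k_1}/2}\le v_0$. For $k\le k_1$,

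$$v_k\ge e^{-\mu/2}v_0^2\ge\bar\eta.$$

By Lemma 3(a), a step moves $h_f$ toward zero and overshoots by at most $\bar\eta$. Induction therefore gives

$$h_{f,k}\le\bar\eta\le v_k,\qquad \theta_k\le\max\{\theta_*e^{-\mu t_k},\bar\eta\}\qquad(k\le k_1).$$

The first bound keeps Lemma 3 applicable. The second gives $\theta_{k_1}\le v_{k_1}$, so (7) applies from then on.

*The other weights.* In both cases, $\theta_k\le\theta_*e^{-\mu t_k/2}<h_*$. By Lemma 3(a), each of the other six weights travels a total distance of at most

$$\theta_*\sum_k\eta_ke^{-\mu t_k/2}\le\theta_*e^{\mu/2}\int_0^\infty e^{-\mu t/2}dt\le\frac{4\theta_*}{\mu}=\frac{a_*}{12}.$$

The iterates thus never leave $\mathcal B$, and they converge to an interior point with $h=0$. Lemma 3(b) gives $g_k\to0$.

*Nonstationarity.* On $\mathcal B$ we have $\alpha_+\le\frac14$. By (4), at every interior point of differentiability,

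$$\frac{\partial\mathcal L}{\partial h_1}\le-qa_1(1-2\alpha_+)\le-\epsilon_0.$$

The same bound therefore holds for the $h_1$-entry of every Clarke subgradient in the interior. Since $\alpha_\pm^2=O(\|h\|^2)$, the loss is differentiable at the limit.

Finally, every filter in $\mathcal B$ has a constant tap of modulus less than $\frac12$ and a linear tap of modulus at most $\frac12$. This gives the third conclusion. ∎

## Appendix B. Proof of Theorem 2

Let $\Delta_{n,B}=\sup_{Q_B}|\mathcal L_n-\mathcal L|$. By averaging, it suffices to prove the next two lemmas for one training pair. The first is a uniform convergence bound in the spirit of [4, 5]. The second is an interpolation argument of Landau–Kolmogorov type.

**Lemma 4.** $\mathbb E\Delta_{n,B}\le C_B/\sqrt n$.

*Proof.* We use the following fact [15, Example 19.7 and Corollary 19.35]. Let $\varphi_{\mathcal H}$, $\mathcal H\in Q_B$, be measurable functions that are bounded by $C_0$ and $C_0$-Lipschitz in $\mathcal H$. For i.i.d. variables $\zeta_j$,

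$$\mathbb E\sup_{\mathcal H\in Q_B}\Big|\frac1N\sum_{j=1}^N\varphi_{\mathcal H}(\zeta_j)-\mathbb E\varphi_{\mathcal H}(\zeta_1)\Big|\le \frac{C(C_0,B,p)}{\sqrt N}. \tag{8}$$

Every intermediate signal $Z(u)$ of the WNN is bounded and Lipschitz in $\mathcal H\in Q_B$, uniformly in $u$. Let $\mathbf z$ be the corresponding GNN signal, and set

$$E(Z)=\mathbb E\,\frac1n\sum_i\sup_{\mathcal H\in Q_B}|z_i-Z(u_i)|.$$

This vanishes for the input. The ReLU does not increase it. A linear combination with coefficients in $[-B,B]$ has error at most $B$ times the sum of the errors. For a shift, write

$$[\mathbf{Sz}]_i-TZ(u_i)=\frac1n\sum_jA_{ij}\big(z_j-Z(u_j)\big)+\Big(\frac1n\sum_{j\ne i}A_{ij}Z(u_j)-TZ(u_i)\Big).$$

Applying (8) to the last term, conditionally on $u_i$, gives $E(TZ)\le E(Z)+C_B/\sqrt n$. By induction, the output has error at most $C_B/\sqrt n$. The lemma follows from the Lipschitz property of $\ell$ and from (8) applied to $\ell(Y(u),\Phi(X;\mathcal H,\mathbf W)(u))$. ∎

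**Lemma 5.** *For every graph and every axis-parallel cube $Q\subset Q_B$ of side $2r$,*

$$\frac1{|Q|}\int_Q\|\nabla\mathcal L_n-\nabla\mathcal L\|^2\le\frac{C_B}{r}\,\Delta_{n,B}.$$

*Proof.* Fix all weights but one, denoted $t\in[-B,B]$. We claim that every signal value in either network is a difference of two convex $C_B$-Lipschitz functions of $t$.

Signals are constant in $t$ until this weight is used, and the preactivation that uses it is affine with bounded slope. The property is preserved by linear combinations with bounded constant coefficients. It is preserved by $\mathbf S$ and $T$, whose kernels are nonnegative with mass at most one. It is preserved by the ReLU, because $\rho(\varphi_1-\varphi_2)=\max(\varphi_1,\varphi_2)-\varphi_2$. These operations also preserve measurability in $u$, and the claim follows.

For outputs $z\in[0,C_B]$, Taylor's formula in the second argument reads

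$$\ell(y,z)=\ell(y,0)+\ell'(y,0)z+\int_0^{C_B}\ell''(y,s)\rho(z-s)\,ds,$$

with $\ell''$ bounded. Hence $D=\mathcal L_n-\mathcal L$ is also a difference of convex $C_B$-Lipschitz functions of $t$. Its derivative $D'$ has supremum norm and total variation at most $C_B$. On any interval $J\subset[-B,B]$, integration by parts gives

$$\int_J(D')^2dt=[DD']_{\partial J}-\int_JD\,dD'\le C_B\Delta_{n,B}.$$

Divide by $2r$, average over the other coordinates, and sum over the $p$ directions. ∎

**Lemma 6.** *Let $\mathcal H$ have a density $f\in L^2(\mathbb R^p)$. Let $\tau$ be independent of $\mathcal H$ and uniform on $[1-\omega,1]^p$, with $\omega>0$. For every Borel map $v:\mathbb R^p\to\mathbb R^p$, the vector $\mathcal H-\tau\odot v(\mathcal H)$ has a density of $L^2$ norm at most $(3/\omega)^p\|f\|_2$.*

*Proof.* Let $\mathbf e_j$ be the $j$th coordinate vector. For $\varphi\ge0$, define

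$$\mathsf M_j\varphi(\mathcal H)=\sup_{r\in\mathbb R}\int_0^1\varphi(\mathcal H+tr\mathbf e_j)\,dt.$$

This is the maximum of $\varphi$ and its two one-sided maximal functions in coordinate $j$. By the Hardy–Littlewood theorem [16], each one-sided maximal operator has norm at most $2$ on $L^2(\mathbb R)$. Fubini's theorem then gives $\|\mathsf M_j\varphi\|_2^2\le(1+4+4)\|\varphi\|_2^2$.

Let $\varphi\ge0$ be continuous with compact support. Integrating one coordinate at a time, we obtain for every fixed $\mathcal H$

$$\mathbb E_\tau\,\varphi(\mathcal H-\tau\odot v(\mathcal H))\le\omega^{-p}\int_{[0,1]^p}\varphi(\mathcal H-t\odot v(\mathcal H))\,dt\le\omega^{-p}\,\mathsf M_1\cdots\mathsf M_p\varphi(\mathcal H).$$

The right side does not involve $v$. By Cauchy–Schwarz,

$$\mathbb E\,\varphi(\mathcal H-\tau\odot v(\mathcal H))\le(3/\omega)^p\|f\|_2\|\varphi\|_2.$$

The lemma follows by $L^2$ duality. ∎

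**Proof of Theorem 2.** Condition on all the graphs. Each step of (2) then has the form in Lemma 6, so $\mathcal H_k$ has a density of $L^2$ norm at most $(3/\omega)^{pk}\|f_0\|_2$. In particular, $\mathcal L$ is almost surely differentiable at $\mathcal H_k$, and $e_k\le\|\nabla\mathcal L_{n_k}(\mathcal H_k)-\nabla\mathcal L(\mathcal H_k)\|$. Cauchy–Schwarz and Lemma 5 with $Q=Q_B$ give

$$\mathbb E\big[e_k\mathbf 1\{\mathcal H_k\in Q_B\}\mid\text{graphs}\big]\le C_B(3/\omega)^{pk}\|f_0\|_2\,\Delta_{n_k,B}^{1/2}.$$

Take expectations, and apply Jensen's inequality and Lemma 4. ∎

## Appendix C. Proof of Theorem 3

*Part 1.* Given the graphs and $\mathcal H_k$, the point $\tilde{\mathcal H}_k$ is uniform on a cube of side $2\delta_k$. If this cube meets $Q_B$, it lies in $Q_{B+2}$. By Lemma 5, the conditional expectation of $e_k^2\mathbf 1\{\tilde{\mathcal H}_k\in Q_B\}$ is at most $C_{B+2}\Delta_{n_k,B+2}/\delta_k$. Now apply Lemma 4.

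*Part 2.* Assume that all graphs are good. Put $w_k=\kappa/\sqrt{n_k}$, and suppose that $\delta_k\le w_k/8$. Start in $(-w_0/2,w_0/2)^2\times\mathcal C$. We show by induction that $\theta_k\le w_k/2$ and that each of the other six weights has traveled at most $a_*/12$.

These hypotheses imply that $\tilde{\mathcal H}_k\in\mathcal B$ and $\max_f|\tilde h_{f,k}|\le w_k$. Both parts of Lemma 3 therefore apply at $\tilde{\mathcal H}_k$. There are two cases.

- If $|h_{f,k}|\le w_k/4$, then $|h_{f,k+1}|\le w_k/4+w_k/32=9w_k/32$.
- Otherwise, $\tilde h_{f,k}$ has the sign of $h_{f,k}$ and at least half its modulus. The step has length at most $w_k/32$, so it does not cross zero. Hence $|h_{f,k+1}|\le(1-\mu\eta_k/2)|h_{f,k}|$.

In either case,

$$|h_{f,k+1}|\le e^{-\mu\eta_k/2}\,w_k/2\le w_{k+1}/2.$$

By Lemma 3(b), each other weight travels at most $\sum_k\eta_kw_k^2\le\kappa^2\le a_*/12$. This completes the induction.

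Since $w_k\to0$, we have $g_k\to0$, and the iterates converge to an interior point of $\mathcal B$ with $h=0$. The conclusions follow as in Appendix A. ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Fix an integer $B$. Put $\iota_j=\mathbf 1\{\tilde{\mathcal H}_j\in Q_B\}$ and $\bar\tau=1-\omega/2$. Backpropagation gradients are bounded on $Q_B$, uniformly over graphs. The martingale

$$N_k=\sum_{j<k}\eta_j\iota_j(\tau_j-\bar\tau\mathbf 1)\odot g_j$$

therefore satisfies $\mathbb E\|N_k\|^2\le C_Bt_k$. Since the iteration transfers,

$$\frac1{t_k}\Big(\|N_k\|+\sum_{j<k}\eta_j\iota_je_j\Big)\to0$$

in mean, and hence almost surely along a subsequence.

Suppose that $\mathcal H_k\to\mathcal H_\infty$ in the interior of $Q_B$. Then $\iota_j=1$ for all large $j$, and $(\mathcal H_0-\mathcal H_k)/t_k\to0$. By (2), $t_k^{-1}\sum_{j<k}\eta_jg_j\to0$ along the subsequence.

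Upper semicontinuity of $\partial\mathcal L$ gives $\operatorname{dist}(g_j,\partial\mathcal L(\mathcal H_\infty))\le e_j+o(1)$. The set $\partial\mathcal L(\mathcal H_\infty)$ is convex and closed, so averaging shows that it contains $0$. A union over $B$ finishes the proof. ∎

**Proof of Proposition 2.** Condition on the graphs. A *gate pattern* records which preactivations of the GNN are positive. If the pattern is frozen, every output is a polynomial in $\mathcal H$ of degree at most $L$, with coefficients bounded independently of the graph.

The frozen loss thus has an $A_B$-Lipschitz gradient on $Q_B$, where $A_B$ does not depend on the graph or the pattern. For $\eta_k\le\eta_B:=1/(2A_B)$, its gradient step is injective on $Q_B$ and has a $2$-Lipschitz inverse. The actual step at $\mathcal H$ is the frozen step for the pattern of $\mathcal H$.

Any $N\ge p$ polynomials of degree at most $L$ in $p$ variables produce at most $2(2eNL/p)^p$ positivity patterns [17, Theorem 8.3]. Applying this one layer at a time gives at most $Cn^{pL}$ gate patterns. So under step $k$, the preimage in $Q_B$ of a Borel set $E$ has measure at most $2^pCn_k^{pL}|E|$.

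It follows that the law of $\mathcal H_k$, restricted to the event $\{\mathcal H_0,\dots,\mathcal H_k\in Q_B\}$, has a density bounded by

$$C^{k+1}\prod_{j<k}n_j^{pL}\le C^{k+1}n_k^{1/4}.$$

Here we used $\sum_{j<k}\log n_j\le(\log n_k)/(4pL)$, which follows from the growth condition. By Lemmas 4 and 5,

$$\mathbb E\big[e_k^2\,\mathbf 1\{\mathcal H_0,\dots,\mathcal H_k\in Q_B\}\big]\le C_BC^{k+1}n_k^{-1/4}.$$

This tends to zero because $n_k\ge2^{(4pL+1)^k}$. ∎
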